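# On the chain rule for K-convex operators: a proof from the linear open mapping theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Functionals f + g∘S on real Banach spaces are considered, where f and g are proper, convex and lower semi-continuous, g is isotone with respect to a closed convex cone K, and S is K-convex and demi-continuous. Hintermüller and Stengl proved that such a functional is convex and, under a core constraint qualification, computed its subdifferential. We give a short proof of their theorem. It applies Banach's open mapping theorem to a summation operator on ℓ¹ and then obtains all multipliers from one separating hyperplane. No value function, conjugate or earlier rule of subdifferential calculus is needed. Demi-continuity is used only to show that the K-epigraph of S is closed.

## 1 Introduction

Eliminating the state from an optimal control problem with a separable objective leads to a problem of the form

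$$\text{minimize } f(u)+g(S(u)) \quad\text{over } u\in U, \tag{1}$$

where S is the control-to-state map. For a non-linear PDE or a variational inequality, S need be neither linear nor smooth. Hintermüller and Stengl [HS20] showed that in several such cases S is convex with respect to a cone K. Their central result, [HS20, Theorem 15], gives the convexity of (1) and a formula for its subdifferential under the assumptions listed in the abstract. This is the theorem we reprove.

Formulas of this type go back at least to Combari, Laghdir and Thibault [CLT94]; see also [Zal02, Theorem 2.8.10] and, for operators with closed K-epigraph, [BGW08]. The more recent treatments [BHN19] and [Vie26], which aim at accessibility, are finite-dimensional. In Banach spaces the difficulty is that the constraint qualification is purely algebraic, while the multipliers must be continuous. The proofs known to us deal with this in two ways.

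The first way studies a perturbed problem, as in [CLT94] and [Zal02]. The proof in [HS20], modelled on [BZ05, Section 4.3], is of this kind. It shows that a sublevel set is closed under convex series and uses the equality of core and interior for such sets. It then takes a subgradient of the value function, and finally splits off f by the Moreau–Rockafellar sum rule.

The second way passes to the product space and applies a sum rule to f(v) + g(y) and the indicator function of the K-epigraph; compare [HS20, Lemma 12 and Corollary 13] and, in finite dimensions, [BHN19]. This is brief, but the sum rule it requires is itself the case S = id, K = {0} of the theorem. The difficulty is thus moved to that rule, which is proved, for example, by convex series [BZ05] or by a weak* closedness argument in the dual [AB86].

We derive the whole theorem, including that sum rule, from two linear theorems of a first course in functional analysis. The constraint qualification makes a certain *linear* operator surjective. Its openness gives an interior point of a convex set, and one supporting hyperplane of that set yields the three subgradients in the formula.

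What we contribute is this short route; the ingredients have well-known origins. The statement of Lemma 5 is a special case of the Robinson–Ursescu theorem [Rob76, Urs75] and of Jameson's results on convex series [Jam72], none of which we use. The summation operator in its proof is the classical device for writing a Banach space as a quotient of an ℓ¹-space [BM33]. Proving calculus rules by separating epigraphs is also classical; see [MNRT16] for a systematic account.

Section 2 states the two linear theorems, and Section 3 treats K-epigraphs. The main proof occupies Section 4. In Section 5 we recover the other chain rules of [HS20] and its two theorems on generalized equations.

## 2 Notation and Preliminaries

All spaces are real Banach spaces. The closed unit ball of Z is $\mathbb B_Z$ and its dual is $Z^*$. For M ⊆ Z we write $\mathbb R_+M=\{tz: t\ge0,\ z\in M\}$. If M is convex, this set is a convex cone and hence closed under addition. The relation 0 ∈ core(M) means that for each z ∈ Z one has tz ∈ M whenever |t| is small enough. For any set I, the space ℓ¹(I) is the Banach space of absolutely summable real families indexed by I. Each such family has countable support.

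For φ: Z → ℝ ∪ {+∞}, let dom φ be the set on which φ is finite. For z ∈ dom φ put

$$\partial\varphi(z)=\{z^*\in Z^*:\ \langle z^*,z'-z\rangle\le\varphi(z')-\varphi(z)\ \text{ for all } z'\in Z\}.$$

The main proof rests on the following two facts; see [Bre11, Theorems 1.6 and 2.6].

**Theorem 1 (Separation).** *Let M ⊆ Z be convex with 0 ∈ int M, and let p ∉ int M. Then there is $L\in Z^*$ with L(p) = 1 and L ≤ 1 on M.*

This is the usual separation of a point from a convex set with non-empty interior. The normalization is possible because a non-zero functional takes positive values on every neighbourhood of 0.

**Theorem 2 (Open mapping).** *If Q: X → Z is a bounded linear surjection, then $Q(\mathbb B_X)$ is a neighbourhood of 0.*

The standard proof from Baire's theorem takes a few lines and is recalled in the Appendix.

## 3 K-Convex Operators

Let K ⊆ Y be a non-empty closed convex cone. We write $y\le_K y'$ if y′ − y ∈ K, and set $K^+=\{y^*\in Y^*: y^*\ge0 \text{ on } K\}$.

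**Definition 3.** An operator S: U → Y is *K-convex* if

$$S(tv+(1-t)w)\le_K tS(v)+(1-t)S(w)\qquad\text{for all } v,w\in U,\ t\in(0,1).$$

Equivalently, its epigraph $\operatorname{epi}_K S=\{(v,y): S(v)\le_K y\}$ is convex. The operator is *demi-continuous* if $v_n\to v$ implies $S(v_n)\rightharpoonup S(v)$. A functional g on Y is *K-isotone* if $y\le_K y'$ implies g(y) ≤ g(y′).

As in [HS20], for a K-convex S and $y^*\in K^+$ we write

$$D^*S(u)(y^*)=\partial\langle y^*,S(\cdot)\rangle(u).$$

For a subset of $K^+$ in place of $y^*$, we take the union over its elements. Subgradients of a K-isotone g lie in $K^+$, since $y^*\in\partial g(y)$ and k ∈ K give $-\langle y^*,k\rangle\le g(y-k)-g(y)\le0$.

**Lemma 4.** *If S is demi-continuous, then $\operatorname{epi}_K S$ is closed.*

*Proof.* Let $(v_n,y_n)\to(v,y)$ with $y_n-S(v_n)\in K$. These differences converge weakly to y − S(v). The cone K is closed and convex, hence weakly closed, so y − S(v) ∈ K. ∎

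## 4 Convex Optimization Problems

The following lemma is the only step that uses completeness.

**Lemma 5.** *Let C, D be closed convex subsets of a Banach space Z, both containing 0. If $\mathbb R_+(C-D)=Z$, then 0 ∈ int(C − D).*

*Proof.* For c ∈ C, d ∈ D and small t > 0 we have $tc\in C\cap\mathbb B_Z$ and $td\in D\cap\mathbb B_Z$. Intersecting both sets with $\mathbb B_Z$ therefore preserves the hypothesis, and we may assume that they are bounded.

The set I = (C − D) ∩ (D − C) is bounded and symmetric. It contains a positive multiple of every z ∈ Z, because the convex set C − D contains 0 and positive multiples of z and −z. Hence

$$Q:\ell^1(I)\to Z,\qquad Q\lambda=\sum_{z\in I}\lambda_z\,z,$$

is a bounded linear surjection.

Let $\|\lambda\|_1\le1$. For z in the support of λ, write $\operatorname{sign}(\lambda_z)\,z=c_z-d_z$ with $c_z\in C$ and $d_z\in D$. Then

$$Q\lambda=\sum_z|\lambda_z|\,c_z-\sum_z|\lambda_z|\,d_z .$$

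Both series converge absolutely. Their partial sums lie in C and D respectively, since these sets are convex and contain 0. By closedness, so do their sums. Thus C − D contains $Q(\mathbb B_{\ell^1(I)})$, which is a neighbourhood of 0 by Theorem 2. ∎

We come to the main result. It contains [HS20, Theorem 15], where S is demi-continuous and ∂f(u) and ∂g(S(u)) are assumed to be non-empty.

**Theorem 6.** *Let U, Y be Banach spaces and let K ⊆ Y be a non-empty closed convex cone. Let f: U → ℝ ∪ {+∞} and g: Y → ℝ ∪ {+∞} be proper, convex and lower semi-continuous, with g K-isotone. Let S: U → Y be K-convex, and suppose that S is demi-continuous or, more generally, that $\operatorname{epi}_K S$ is closed. Then f + g∘S is convex. If moreover*

$$0\in\operatorname{core}\big(S(\operatorname{dom}f)-\operatorname{dom}g\big), \tag{2}$$

*then for every u ∈ dom f with S(u) ∈ dom g,*

$$\partial(f+g\circ S)(u)=\partial f(u)+D^*S(u)\big(\partial g(S(u))\big). \tag{3}$$

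*Proof.* Convexity follows from that of f and from

$$g\big(S(tv+(1-t)w)\big)\le g\big(tS(v)+(1-t)S(w)\big)\le t\,g(S(v))+(1-t)\,g(S(w)).$$

To prove (3), replace f, g and S by f(u + ·) − f(u), g(S(u) + ·) − g(S(u)) and S(u + ·) − S(u). This preserves the hypotheses and both sides of (3). So we may assume

$$u=0,\qquad S(0)=0,\qquad f(0)=g(0)=0.$$

If $v^*\in\partial f(0)$, $y^*\in\partial g(0)$ and $w^*\in D^*S(0)(y^*)$, then for all v ∈ U

$$\langle v^*+w^*,v\rangle\le f(v)+\langle y^*,S(v)\rangle\le f(v)+g(S(v)).$$

This proves the inclusion "⊇".

Conversely, let $u^*\in\partial(f+g\circ S)(0)$. Subtracting $u^*$ from f shifts both sides of (3) by $-u^*$. We may therefore assume f + g∘S ≥ 0, and have to show that the right-hand side of (3) contains 0. In Z = U × Y × ℝ consider

$$C=\{(v,y,r): f(v)+g(y)\le 1+r\},\qquad D=\operatorname{epi}_K S\times\{0\}.$$

Both sets are closed and convex, and both contain 0.

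*Step 1: 0 ∈ int(C − D).* By Lemma 5 it suffices to show that the convex cone $R=\mathbb R_+(C-D)$ is all of Z. We treat one coordinate at a time.

Since (0, 0, ±1) ∈ C, the cone R contains {0} × {0} × ℝ. By (2), every z ∈ Y can be written as t(y − S(v)) with t > 0, v ∈ dom f and y ∈ dom g. Putting r = f(v) + g(y), we get

$$(0,z,tr)=t\big[(v,y,r)-(v,S(v),0)\big]\in R.$$

Hence R contains {0} × Y × ℝ. Finally, (v, −S(−v), 0) ∈ −D ⊆ R for every v ∈ U. Thus R = Z.

*Step 2: Separation.* If (0, 0, r) ∈ C − D, then some $(v,y)\in\operatorname{epi}_K S$ satisfies

$$1+r\ge f(v)+g(y)\ge f(v)+g(S(v))\ge0 .$$

So r ≥ −1, and p = (0, 0, −1) is not an interior point of C − D. Theorem 1 gives $L\in Z^*$ with L(p) = 1 and L ≤ 1 on C − D. The first condition means that

$$L(v,y,r)=\langle v^*,v\rangle+\langle y^*,y\rangle-r$$

for some $v^*\in U^*$ and $y^*\in Y^*$. Evaluating L at (v, y, f(v) + g(y) − 1) − (w, S(w), 0) ∈ C − D yields

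$$\langle v^*,v-w\rangle+\langle y^*,y-S(w)\rangle\le f(v)+g(y)$$

for all v ∈ dom f, y ∈ dom g and w ∈ U. Keep one of the variables v, y, w free and set the other two to zero. This gives, in turn,

$$v^*\in\partial f(0),\qquad y^*\in\partial g(0),\qquad -v^*\in D^*S(0)(y^*).$$

Hence $0=v^*+(-v^*)$ belongs to the right-hand side of (3). ∎

## 5 Applications

Nothing in this section is needed for Theorem 6.

### 5.1 Locally Bounded Operators

For locally bounded S, a chain rule is proved by a separate argument in [HS20, Lemma 12 and Corollary 13]. Theorem 6 covers this case too.

**Corollary 7.** *Let U, Y, K, f, g be as in Theorem 6, and let S be K-convex and locally bounded. Assume either (2) or*

$$0\in\operatorname{core}\big(\operatorname{dom}f\times\operatorname{dom}g-\operatorname{gph}S\big). \tag{4}$$

*Then (3) holds for every u ∈ dom f with S(u) ∈ dom g.*

*Proof.* A real-valued convex function that is locally bounded above is continuous [ET76, Chapter I, Lemma 2.1]. This applies to $\langle y^*,S(\cdot)\rangle$ for each $y^*\in K^+$. By separation, K is the set on which all elements of $K^+$ are non-negative. Therefore

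$$\operatorname{epi}_K S=\bigcap_{y^*\in K^+}\{(v,y):\langle y^*,S(v)\rangle\le\langle y^*,y\rangle\}$$

is closed. Condition (4), applied to the directions (0, z), implies (2). Now use Theorem 6. ∎

### 5.2 Solution Operators of Generalized Equations

Let W be a Banach space with a non-empty closed convex cone $K_W$. Let A: Y ⇉ W be $K_W$-concave, that is,

$$tA(y_1)+(1-t)A(y_0)\subseteq A(ty_1+(1-t)y_0)-K_W\qquad\text{for all } y_0,y_1\in Y,\ t\in(0,1).$$

Assume that for each w ∈ W the inclusion w ∈ A(y) has exactly one solution y = S(w), and that $S(w)\le_K S(w+k)$ for all $k\in K_W$. Put

$$G=\{(w,y): w\in A(y)-K_W\}.$$

This set is convex by the concavity of A, and we denote its normal cone by $N_G$. The two assertions below are [HS20, Theorems 5 and 17]. Their proofs there can be condensed into one chain of inclusions.

**Proposition 8.** *Under these assumptions S is K-convex. For w ∈ W and $y^*\in K^+$,*

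$$w^*\in D^*S(w)(y^*)\iff(w^*,-y^*)\in N_G(w,S(w)).$$

*Proof.* If w + k ∈ A(y) with $k\in K_W$, then $S(w)\le_K S(w+k)=y$. Hence

$$\operatorname{gph}S\subseteq G\subseteq\operatorname{epi}_K S.$$

Since G is convex, convex combinations of points of gph S lie in $\operatorname{epi}_K S$. This is K-convexity.

The two sides of the equivalence say that $\langle w^*,w'-w\rangle\le\langle y^*,y'-S(w)\rangle$ holds for all (w′, y′) in gph S and in G, respectively. As $y^*\in K^+$, this inequality extends from gph S to $\operatorname{epi}_K S$, so the two statements agree. ∎

## 6 Conclusion

Under the core condition (2), the chain rule (3) for a K-convex operator with closed K-epigraph follows from one application of the linear open mapping theorem and one separation. The same proof covers the demi-continuous and the locally bounded operators of [HS20], and no sum rule has to be known beforehand.

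## A Appendix

*Proof of Theorem 2.* We have $Z=\bigcup_n n\operatorname{cl}Q(\mathbb B_X)$. By Baire's theorem, $\operatorname{cl}Q(\mathbb B_X)$ has an interior point. Being convex and symmetric, it contains a ball V centred at 0. Hence $V\subseteq Q(\mathbb B_X)+\tfrac12V$. By iteration, every z ∈ V equals $\sum_{n\ge0}2^{-n}Qx_n$ with $x_n\in\mathbb B_X$. Since X is complete, $x=\sum_{n\ge0}2^{-n-1}x_n$ exists and lies in $\mathbb B_X$, and Qx = z/2. Thus $\tfrac12V\subseteq Q(\mathbb B_X)$. ∎
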